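# The Error Floor of Projected Stochastic Adam SQP: Tight Bounds and Amplification by One Linear Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching upper and lower bounds are proved for the error that the projected stochastic Adam SQP method of Wang, Piermarini, Zhu, and Curtis retains in the limit of many iterations and small step sizes. Let $n\ge3$ be the number of variables, $\kappa$ a gradient bound, and $M^2$ a variance bound, and put $R^2=M^2+\kappa^2$ and $\lambda=(1-\beta_2)/(1-\log(1-\beta_2))$. Under the original assumptions, with unit gradient scaling, fixed $\beta_1$, and $1-\beta_2\le(1-\beta_1)/10$, the worst-case mean squared projected gradient has exact order $\min\{\kappa^2,\,R^2n\lambda,\,RM\sqrt{n\lambda}\}$. The worst case is taken over problems and stabilization constants $\epsilon$. The earlier bound has order $R^2n\sqrt{1-\beta_2}$.

It is also shown that one linear constraint can make the error depend on $n$ where Adam's does not. On strongly convex quadratics with bounded i.i.d. additive noise, Adam, with or without a quadratic penalty, settles where the gradient norm is at most $M(\beta_2^{-1/2}-1)^{1/2}$. For the objective $\frac12\|x\|^2$ and a hyperplane through its minimizer, the projected method can stay at distance $\Omega(M\sqrt{n\lambda})$ from the solution when $n\lambda$ is large and $\epsilon$ is small. For such quadratics under linear constraints, a simple correction restores the dimension-free bound and keeps the iterates feasible.

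## 1 Introduction

Adam [9] is usually run with a fixed second-moment parameter $\beta_2$, in which case it need not converge [14]. Its guarantees therefore contain an *error floor*, a term that remains after the number of iterations is sent to infinity and the step size to zero.

Wang, Piermarini, Zhu, and Curtis [16] recently carried Adam over to problems with nonlinear equality constraints. Their method projects each gradient estimate onto the null space of the constraint Jacobian, forms Adam's direction from the projected estimates, and projects that direction again. For fixed $\beta_1$ and $\beta_2$ near one, their bound on the mean squared projected gradient [16, Theorem 3.2] has a floor of order $R^2n\sqrt{1-\beta_2}$, as does the unconstrained bound of Défossez et al. [2]. Here $n$ is the number of variables and $R^2=M^2+\kappa^2$, where $M^2$ bounds the variance and $\kappa$ bounds the gradient.

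Our first contribution is to determine how far this floor can be lowered. Put
$$
\theta:=1-\beta_2,\qquad \lambda:=\frac{\theta}{1+\log(1/\theta)},\qquad \Gamma:=\min\{Rn\lambda,\;M\sqrt{n\lambda}\}.
$$
Suppose that $n\ge3$, that $\theta\le(1-\beta_1)/10$, and that the gradient scalings $h_k$ equal one. The last two conditions hold in the experiments of [16]. We prove that the worst-case floor lies between
$$
C^{-1}\min\{\kappa^2,R\Gamma\}\qquad\text{and}\qquad 81(1-\beta_1)^{-2}\min\{\kappa^2,R\Gamma\},\tag{1.1}
$$
where $C$ is an absolute constant. The upper bound covers general nonlinear constraints. The lower bound requires a small stabilization constant $\epsilon$, so (1.1) is tight among floors that, like the one in [16], do not depend on $\epsilon$. We do not improve the terms that involve the step size and the number of iterations.

Our second contribution concerns the projection itself. Over the whole problem class, the floor has the same order with and without constraints. On strongly convex quadratics with bounded i.i.d. additive noise, the two settings differ sharply. Adam settles at a gradient norm $O(M\sqrt\theta)$ for $\beta_2\ge\frac12$, in every dimension and with any quadratic penalty. Yet for $n\lambda\ge10^5$ and small $\epsilon$, there is a noise distribution for which one linear constraint, satisfied by the unconstrained minimizer, raises the error on $\frac12\|x\|^2$ to order at least $M\sqrt{n\lambda}$. The same effect appears when a long probability vector is estimated under the constraint that it sums to one. For small $\epsilon$, the method can then assign weight at least $0.99$ to a category of probability $0.01$.

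The cause is that unconstrained Adam comes to rest only where every component of its mean direction vanishes. The projected method comes to rest wherever that direction is normal to the constraint. The constraint can then add up many small coordinate biases and transfer the total to one variable.

That rare large gradients bias Adam is due to Reddi, Kale, and Kumar [14], and our examples use their type of noise. Kar [6] shows that adaptive methods underestimate rare tokens, and Kim [8] uses rare gradients to obtain a finite-time slowdown. Dereich and Jentzen [4] introduced the mean direction that we study. Dereich et al. [3] relate its bias to asymmetry of the noise and prove an $O(1-\beta_2)$ error bound for strongly convex problems, assuming bounded iterates and large batches, with constants that depend on the problem and on $\epsilon$. Other nonconvex upper bounds appear in [11, 17, 18]. We know of no earlier result that gives (1.1), even without constraints.

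It has been noted that Adam's scaling does not preserve linear relations among gradient components [5, 15]. A different constrained version of Adam was also reported to perform poorly in [13]. We are not aware of an earlier proof that a constraint amplifies Adam's bias by a factor that grows with the dimension.

### 1.1 Outline

The method and its assumptions are recalled in §2. In §3 we prove the upper bound, the matching lower bound, and the amplification result. In §4 we treat the estimation example, soft constraints, and a correction. Open questions are listed in §5.

## 2 Problem Formulation and Projected Stochastic Adam SQP

Consider minimizing $f(x)$ over $x\in\mathbb R^n$ subject to $c(x)=0$. Let $J$ be the Jacobian of $c$ and let $P=I-J^T(JJ^T)^{-1}J$. A subscript $k$ denotes evaluation at the iterate $x_k$, and a second subscript denotes a component. We write $q_k:=P_k\nabla f(x_k)$. Unmarked norms are Euclidean, $e_i$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. Squares, roots, and quotients of vectors are componentwise.

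**Algorithm 1** ([16, Algorithm 3]). Choose $x_1$, $\alpha\in(0,1]$, $0\le\beta_1<\beta_2<1$, $\epsilon>0$, and sequences $\{\rho_k\}\subset(0,1]$ and $\{h_k\}\subset(0,\infty)$. Set $r_0=s_0=0$. In iteration $k$, draw a gradient estimate $g_k$ and set
$$
\begin{aligned}
v_k&=-\rho_kJ_k^T(J_kJ_k^T)^{-1}c_k, & u_k&=-h_k^{-1}P_kg_k,\\
r_k&=\beta_1r_{k-1}+u_k, & s_k&=\beta_2s_{k-1}+u_k^2,\\
t_k&=(1-\beta_1)\sqrt{\tfrac{1-\beta_2^k}{1-\beta_2}}\;\frac{r_k}{\sqrt{s_k+\epsilon\mathbf 1}},\qquad & x_{k+1}&=x_k+\alpha(v_k+P_kt_k).
\end{aligned}
$$

By *Adam* we mean the case without constraints, in which $P_k=I$, $v_k=0$, and $h_k=1$. This is the variant analyzed in [2]. Let $\mathcal F_k$ be generated by $g_1,\dots,g_{k-1}$. The following collects Assumptions 3.1 and 3.2 of [16], with constants that do not depend on $\alpha$.

**Assumption 2.1.** The iterates lie in an open convex set on which $f$ is bounded below, $\|\nabla f\|\le\kappa$, $c$ and $J$ are bounded, $\nabla f$ and $J$ are Lipschitz, and $J$ has full row rank with singular values at least $\sigma_{\min}>0$. For some $M>0$ and all $k$,
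$$
\mathbb E[P_kg_k\mid\mathcal F_k]=q_k,\qquad \mathbb E[\|P_kg_k-q_k\|^2\mid\mathcal F_k]\le M^2,\qquad \|P_kg_k\|_\infty^2+h_k^2\epsilon\le R^2.
$$
Moreover, $\rho_k\ge\rho_{\min}>0$ and $0<h_{\min}\le h_k\le h_{\max}$.

It is convenient to normalize the moments. Put $\bar h:=h_{\max}/h_{\min}$, $\bar\epsilon:=\theta h_{\max}^2\epsilon$, and $z_k:=(h_{\max}/h_k)P_kg_k$. With the weights $A_j:=(1-\beta_1)\beta_1^j$ and $B_j:=\theta\beta_2^j$, define
$$
m_k:=\sum_{j=0}^{k-1}A_jz_{k-j},\qquad w_k:=\bar\epsilon\mathbf 1+\sum_{j=0}^{k-1}B_jz_{k-j}^2,\qquad y_k:=\frac{m_k}{\sqrt{w_k}}.
$$
Then $t_k=-\sqrt{1-\beta_2^k}\,y_k$, and
$$
m_k=\beta_1m_{k-1}+(1-\beta_1)z_k,\qquad w_k=\beta_2w_{k-1}+\theta(\bar\epsilon\mathbf 1+z_k^2).\tag{2.1}
$$
Jensen's inequality and $A_j\le B_j/\theta$ give
$$
\theta m_{k,i}^2\le w_{k,i},\qquad\text{so that}\qquad |y_{k,i}|\le\theta^{-1/2}.\tag{2.2}
$$

For random variables $X_k$ generated by the method, define the subadditive quantity
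$$
\langle X_k\rangle:=\limsup_{\alpha\to0}\ \limsup_{K\to\infty}\ \frac1K\sum_{k=1}^K\mathbb E[X_k].
$$
The *error floor* is $\langle\|q_k\|^2\rangle$. An event that depends on $k$ is *negligible* if $\langle\cdot\rangle$ vanishes on its indicator. In other words, the expected long-run fraction of iterations in which the event occurs tends to zero with the step size. Our informal statements about where a method "settles" or "stays" have this meaning.

Constants in $O(\cdot)$ below are deterministic. They may depend on the problem and on every parameter except $\alpha$, but not on iteration indices or lags.

## 3 Tight Bounds on the Error Floor

### 3.1 An Upper Bound for Nonlinear Constraints

Throughout this subsection we suppose that Assumption 2.1 holds and that
$$
\bar h\,\theta\le\delta:=(1-\beta_1)/10.\tag{3.1}
$$
In particular, $\theta\le0.1$. Assumption 2.1 gives $|q_{k,i}|\le R$, $|m_{k,i}|\le\bar hR$, and $\bar\epsilon\le w_{k,i}\le\bar h^2R^2$.

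To separate the floor from the other terms, we write $X_k\preceq Y_k$ if
$$
\frac1K\sum_{k=1}^K\mathbb E[X_k-Y_k]\le O\Big(\alpha+\frac1{\alpha K}\Big)\quad\text{for all }K\in\mathbb N.
$$
We write $X_k\simeq Y_k$ if this holds in both directions.

**Lemma 3.1.** *The following hold.*

(a) $\|q_k-q_{k-j}\|=O(\alpha j)$ *for* $0\le j<k$.

(b) $\|c_k\|_1\preceq0$ *and* $q_k^Ty_k\preceq0$.

(c) *Let $V(\mu,m,w)$ be bounded, and uniformly Lipschitz in $\mu$, on $[-R,R]\times[-\bar hR,\bar hR]\times[\bar\epsilon,\bar h^2R^2]$. Then for each $i$,*
$$
V(q_{k,i},m_{k,i},w_{k,i})\simeq V(q_{k,i},m_{k-1,i},w_{k-1,i}).
$$

*Proof.* The vectors $v_k$ are bounded, so (2.2) gives $\|x_{k+1}-x_k\|=O(\alpha)$. Under Assumption 2.1 the map $P\nabla f$ is Lipschitz [16, §3.1]. This proves (a).

Since $J_k(x_{k+1}-x_k)=-\alpha\rho_kc_k$, Taylor's theorem gives
$$
\begin{aligned}
\|c_{k+1}\|_1&\le(1-\alpha\rho_{\min})\|c_k\|_1+O(\alpha^2),\\
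f(x_{k+1})&\le f(x_k)+\alpha\kappa\sigma_{\min}^{-1}\|c_k\|_1-\alpha q_k^Ty_k+O(\alpha\beta_2^k+\alpha^2).
\end{aligned}
$$
Summing the first inequality and then the second proves (b).

In (c), the sum of the differences over $k\le K$ consists of two bounded end terms and of the terms $V(q_{k,i},m_{k,i},w_{k,i})-V(q_{k+1,i},m_{k,i},w_{k,i})$. Each of the latter is $O(\alpha)$ by (a). ∎

The next lemma is the main step. We add a multiple of the squared true gradient to the denominator, for the analysis only. The decrease in the objective then pays for all correlation between numerator and denominator, except when the momentum greatly exceeds the true gradient. Define
$$
D_{k,i}:=\frac{q_{k,i}^2}{\sqrt{w_{k,i}+\delta^2q_{k,i}^2}},\qquad
\omega_{k,i}:=\min\Big\{1,\frac{|\log(w_{k,i}/w_{k-1,i})|}{\log(1/\theta)}\Big\},\qquad
E_{k,i}:=\Big(|m_{k,i}|-\frac{\delta|q_{k,i}|}{\theta}\Big)_{+}\omega_{k,i}.
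$$

**Lemma 3.2.** *For each $i$, one has $\frac12D_{k,i}\preceq q_{k,i}y_{k,i}+10(1-\beta_1)^{-2}E_{k,i}$.*

*Proof.* Drop the subscripts $(k,i)$, and let $m',w',y'$ be the values in iteration $k-1$. Put $\mu=q_{k,i}$ and $\nu=\delta|\mu|$, and define
$$
a(t)=(t+\nu^2)^{-1/2},\qquad b(t)=\nu a(t)\in[0,1).
$$
Write $a,b$ for the values at $w$ and $a',b'$ for the values at $w'$, all with the same $\mu$. Then $D=\mu^2a$ and $|\mu|b=\delta D$. Every use of $\simeq$ below is an instance of Lemma 3.1(c).

*Step 1: changing the denominator.* Since $y-ma=y(1-\sqrt{1-b^2})$, we have $|y-ma|\le|y|b$. The inequality $w\ge\beta_2w'$ gives $b/\sqrt w\le\beta_2^{-1}b'/\sqrt{w'}$. Hence (2.1) yields
$$
|y|b\le\frac{\beta_1}{\beta_2}|y'|b'+(1-\beta_1)\frac{|z|b}{\sqrt w}
\le\frac{\beta_1}{\beta_2}|y'|b'+\frac{1-\beta_1}{2}\,b\Big(1+\frac{z^2}w\Big).
$$
Now $|\mu y'|b'\simeq|\mu y|b$, and $1-\beta_1/\beta_2\ge\beta_2-\beta_1\ge0.9(1-\beta_1)$. Therefore
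$$
1.8\,|\mu y|b\preceq|\mu|b(1+z^2/w).
$$
The function $b(t)/t$ is nonincreasing and $w-\theta z^2\ge\beta_2w'$, so
$$
\theta z^2\frac bw\le\int_{\beta_2w'}^w\frac{b(t)}t\,dt\le\int_{w'}^w\frac{b(t)}t\,dt+\theta\beta_2^{-3/2}b'.
$$
Here $|\mu|\int_{w'}^wb(t)t^{-1}dt\simeq0$, $|\mu|b'\simeq|\mu|b$, and $\beta_2^{-3/2}\le2$. It follows that $|\mu|bz^2/w\preceq2\delta D$, and thus
$$
\mu ma\le\mu y+|\mu y|b\preceq\mu y+2\delta D.\tag{3.2}
$$

*Step 2: using unbiasedness.* By (2.1),
$$
(1-\beta_1)\mu za'=\mu m(a'-a)+\mu ma-\beta_1\mu m'a'.
$$
Both $\mu$ and $a'$ are $\mathcal F_k$-measurable, so $\mathbb E[\mu za'\mid\mathcal F_k]\ge\mu^2a'$. Since $\mu^2a'\simeq D$ and $\mu m'a'\simeq\mu ma$, we obtain
$$
D\preceq\mu ma+(1-\beta_1)^{-1}|\mu m|\,|a-a'|.\tag{3.3}
$$

*Step 3: bounding the variation.* Splitting $|m|$ at $\nu/\theta$ gives
$$
|\mu m|\,|a-a'|\le\frac\delta\theta\,\mu^2|a-a'|+\frac1\delta\Big(|m|-\frac\nu\theta\Big)_{+}|b-b'|.
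$$
For the first term, $a'\ge\beta_2a$ implies $|a-a'|\le2\theta a+(a'-a)$. Hence $\mu^2|a-a'|\preceq2\theta D$.

The second term vanishes unless $|m|>\nu/\theta$. In that case (2.2) gives $w\ge\nu^2/\theta$, so $b\le\sqrt\theta$. With $\ell=|\log(w/w')|$, we have $b\exp(-\ell/2)\le b'\le b\exp(\ell/2)$, and so
$$
|b-b'|\le\min\{1,\sqrt\theta(\exp(\ell/2)-1)\}\le\omega.
$$
The last inequality holds because $\sqrt\theta(\exp(\ell/2)-1)$ is convex in $\ell$, vanishes at $0$, and is at most $1$ at $\ell=\log(1/\theta)$. Thus
$$
|\mu m|\,|a-a'|\preceq2\delta D+E/\delta.\tag{3.4}
$$
Combining (3.2)–(3.4) with $2\delta+2\delta/(1-\beta_1)\le0.4$ completes the proof. ∎

The remaining error is small on average because $\log w_{k,i}$ is bounded and can decrease only slowly.

**Lemma 3.3.** *One has $\sum_iE_{k,i}\preceq4\bar h\Gamma$.*

*Proof.* In the notation of the previous proof, $\ell\le\log(w/w')+2\log(1/\beta_2)$ and $\log(w/w')\simeq0$. As $\theta\le0.1$,
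$$
\omega_{k,i}\preceq\frac{2\log(1/\beta_2)}{\log(1/\theta)}\le4\lambda.
$$
Since $|m_{k,i}|\le\bar hR$, this gives $\sum_iE_{k,i}\preceq4\bar hRn\lambda$.

Next put $\hat m_k=\sum_{j<k}A_j(z_{k-j}-\mathbb E[z_{k-j}\mid\mathcal F_{k-j}])$. Jensen's inequality gives $\mathbb E\|\hat m_k\|^2\le\bar h^2M^2$. By Lemma 3.1(a),
$$
|m_{k,i}|\le\bar h|q_{k,i}|+|\hat m_{k,i}|+O(\alpha).
$$
By (3.1), it follows that $E_{k,i}\le|\hat m_{k,i}|\omega_{k,i}+O(\alpha)$. Using $\omega_{k,i}^2\le\omega_{k,i}$, we find for any fixed $t>0$ that
$$
\sum_iE_{k,i}\preceq\frac t2\|\hat m_k\|^2+\frac1{2t}\sum_i\omega_{k,i}\preceq\frac t2\bar h^2M^2+\frac{2n\lambda}t.
$$
The minimum over $t$ is $2\bar hM\sqrt{n\lambda}$. ∎

**Theorem 3.1.** *Suppose that Assumption 2.1 and (3.1) hold, and put $C_0:=81\bar h^2(1-\beta_1)^{-2}$. Then, for all $K\in\mathbb N$,*
$$
\frac1K\sum_{k=1}^K\mathbb E\big[\|q_k\|^2+\|c_k\|_1\big]\le\min\{\kappa^2,\,C_0R\Gamma\}+O\Big(\alpha+\frac1{\alpha K}\Big)\tag{3.5}
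$$
*and*
$$
\frac1K\sum_{k=1}^K\mathbb E\|q_k\|\le M+\sqrt{\bar\epsilon}+2C_0M\sqrt{n\lambda}+O\Big(\alpha+\frac1{\alpha K}\Big).\tag{3.6}
$$
*The constants in the last terms may depend on $n$, $\beta_2$, $\epsilon$, and the other data, but not on $\alpha$ or $K$.*

*Proof.* Lemmas 3.1(b), 3.2, and 3.3 give
$$
\sum_iD_{k,i}\preceq80\bar h(1-\beta_1)^{-2}\Gamma.
$$
With $U_k:=\max_i(w_{k,i}+\delta^2q_{k,i}^2)^{1/2}$, we have $\|q_k\|^2\le U_k\sum_iD_{k,i}$. The bounds $U_k\le1.01\bar hR$, $\|q_k\|\le\kappa$, and $\|c_k\|_1\preceq0$ now prove (3.5).

For (3.6), observe that
$$
U_k\le\sqrt{\bar\epsilon}+\delta\|q_k\|+\Big(\sum_{j<k}B_j\|z_{k-j}\|^2\Big)^{1/2}
$$
and $\|z_{k-j}\|\le\bar h\|q_k\|+\bar h\|P_{k-j}g_{k-j}-q_{k-j}\|+O(\alpha j)$. The inequalities of Minkowski and Jensen give $U_k\preceq\sqrt{\bar\epsilon}+\bar hM+2\bar h\|q_k\|$. Hence
$$
\|q_k\|\le\frac{U_k}{4\bar h}+\bar h\sum_iD_{k,i}\preceq\frac{M+\sqrt{\bar\epsilon}}4+\frac{\|q_k\|}2+C_0M\sqrt{n\lambda}.
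$$
Rearranging proves (3.6). ∎

Under (3.1), the floor in [16] has order $C_0R^2n\sqrt\theta$. Theorem 3.1 thus replaces $\sqrt\theta$ by $\lambda$ with the same dependence on $\beta_1$ and $\bar h$. The proof of the bound $C_0R^2n\lambda$ uses $R$ only as a bound on $(\|P_kg_k\|_\infty^2+h_k^2\epsilon)^{1/2}$, so it also lowers the unconstrained floor in [2].

### 3.2 The Averaged Dynamics

All of our examples have the following form.

**Assumption 3.1.** The constraints are absent or affine with full row rank, $x_1$ is feasible, $h_k=1$, and $\nabla f$ is Lipschitz on $\mathbb R^n$. Moreover, $g_k=\nabla f(x_k)+\xi_k$, where the $\xi_k$ are i.i.d. copies of a bounded random vector $\xi$ with mean zero.

In this setting $P$ is constant, $v_k=0$, all iterates are feasible, and $\bar\epsilon=\theta\epsilon$. We write $x^{(i)}$ for the components of a vector that has no iteration index.

For a bounded random variable $Z$ with independent copies $Z_0,Z_1,\dots$, define
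$$
W:=\bar\epsilon+\sum_{j\ge0}B_jZ_j^2,\qquad Y:=W^{-1/2}\sum_{j\ge0}A_jZ_j,\qquad \Phi(Z):=\mathbb E[Y].\tag{3.7}
$$
Put $\phi_i(\mu):=\Phi(\mu+(P\xi)^{(i)})$ and $\phi(q):=(\phi_i(q^{(i)}))_{i\le n}$. Up to sign and the placement of $\epsilon$, this is the Adam vector field of [4].

**Lemma 3.4.** *The following hold for all $0\le\beta_1<\beta_2<1$.*

(a) $\mathbb E[Y^2]\le1$ *and* $\Phi(Z)\le\sqrt{\mathbb P(Z>0)}$. *In particular,* $|\Phi(Z)|\le1$.

(b) *Suppose that $t>0$, $\mathbb P(Z\ne t)\le p$, and $|Z-t|\le S$. If $\tau\in(0,1)$ and $T\in\mathbb N$ satisfy $S\beta_2^{T/2}\le\tau t$, $\sqrt{\bar\epsilon}\le\tau t$, and $pT\le\tau^2$, then $\Phi(Z)\ge1-5\tau$.*

(c) *Let $\gamma:=(\beta_2^{-1/2}-1)^{1/2}$. If $Z$ has mean $\mu$ and variance $\sigma^2$ with $|\mu|>\gamma\sigma$, then*
$$
\operatorname{sign}(\mu)\,\Phi(Z)\ge\frac{|\mu|-\gamma\sigma}{\sqrt{\bar\epsilon+\mu^2+\sigma^2}}.
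$$

(d) *If $Z=\mu\pm\sigma$ with equal probabilities, $\sigma>0$, and $0\le\mu\le\sigma/2$, then $\Phi(Z)\le2\mu/\sigma$.*

*Proof.* (a) Put $d_j=\mathbb E[Z_j^2/W]$. For $j<l$, let $W^*$ be the value of $W$ after $Z_j$ and $Z_l$ are exchanged. By exchangeability,
$$
2(d_j-d_l)=\mathbb E\Big[(Z_j^2-Z_l^2)\Big(\frac1W-\frac1{W^*}\Big)\Big]=-(B_j-B_l)\,\mathbb E\Big[\frac{(Z_j^2-Z_l^2)^2}{WW^*}\Big]\le0.
$$
So $d_j$ is nondecreasing. Since $\sum_{j\ge l}A_j=\beta_1^l\le\beta_2^l=\sum_{j\ge l}B_j$ for all $l$, it follows that
$$
\sum_jA_jd_j\le\sum_jB_jd_j\le1.
$$
Jensen's inequality now gives $\mathbb E[Y^2]\le1$. The Cauchy–Schwarz inequality gives $\Phi(Z)\le\sum_jA_j\sqrt{d_j\,\mathbb P(Z>0)}\le\sqrt{\mathbb P(Z>0)}$.

(b) With probability at least $1-\tau^2$, we have $Z_0=\dots=Z_{T-1}=t$. On this event,
$$
\sum_jA_jZ_j\ge t-S\beta_1^T\ge(1-\tau)t,\qquad \sqrt W\le\sqrt{\bar\epsilon}+t+S\beta_2^{T/2}\le(1+2\tau)t,
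$$
so $Y\ge1-3\tau$. By (a) and the Cauchy–Schwarz inequality, the complementary event contributes at least $-\tau$ to $\mathbb E[Y]$. Hence $\Phi(Z)\ge1-4\tau-\tau^2$.

(c) Put $H=\mathbb E[W^{-1/2}]$ and $H_j=\mathbb E[W^{-1/2}\mid Z_j]$. Delete $Z_j$ from the sequence and shift the later variables down by one place. This produces a copy $W^{[j]}$ of $W$ that is independent of $Z_j$ and satisfies $W\ge\beta_2W^{[j]}$. Thus $0\le H_j\le\beta_2^{-1/2}H$, and $\mathbb E[H_j]=H$ gives $\operatorname{Var}H_j\le\gamma^2H^2$. Consequently,
$$
|\Phi(Z)-\mu H|=\Big|\sum_jA_j\operatorname{Cov}(Z_j,H_j)\Big|\le\gamma\sigma H.
$$
Finally, $H\ge(\bar\epsilon+\mu^2+\sigma^2)^{-1/2}$ by Jensen's inequality.

(d) Condition on all variables except $Z_j$. Then $Z_j/\sqrt W$ is an odd function of $Z_j$. Its derivative on $[\sigma-\mu,\sigma+\mu]$ is at most $W^{-1/2}\le2/\sigma$. Its conditional mean is half the difference of its values at $\sigma+\mu$ and $\sigma-\mu$, which is at most $2\mu/\sigma$. Averaging over $j$ with the weights $A_j$ proves the claim. ∎

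Part (b) explains the logarithm in $\lambda$. Adam needs about $1/\lambda$ iterations to forget a large gradient, and it nearly ignores gradients that arrive less often than that.

**Lemma 3.5.** *Let $X$ be a Bernoulli variable with mean $p\in(0,10^{-4}\lambda]$, let $S>0$, and suppose that $\sqrt{\bar\epsilon}\le Sp/20$. Then*
$$
\Phi(\mu+S(X-p))\le-\tfrac12\qquad\text{for all }\mu\le Sp/2.
$$

*Proof.* Since $\Phi(-Z)=-\Phi(Z)$, it suffices to apply Lemma 3.4(b) to $t-SX$ with
$$
t=Sp-\mu\ge Sp/2,\qquad \tau=0.1,\qquad T=\lceil2\theta^{-1}\log(20/p)\rceil.
$$
The first two conditions hold because $\beta_2^{T/2}\le p/20$ and $\sqrt{\bar\epsilon}\le Sp/20$. For the third, note that $p\log(20/p)$ is increasing on $(0,1]$ and that $\log(2\cdot10^5/\lambda)\le15(1+\log(1/\theta))$. Hence $pT\le3p\theta^{-1}\log(20/p)\le45\cdot10^{-4}\le\tau^2$. ∎

We connect $\phi$ to the iterates by a standard type of averaging argument [10]. It does not require the iterates to be bounded.

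**Lemma 3.6.** *Under Assumption 3.1, $\phi$ is Lipschitz. If $V:\mathbb R^n\to\mathbb R$ is bounded below and has a bounded Lipschitz gradient, then*
$$
\langle\nabla V(x_k)^TP\phi(q_k)\rangle\le0.
$$

*Proof.* View $Y$ in (3.7) as a function of the sequence $(Z_j)$, with the norm $(\sum_jB_jZ_j^2)^{1/2}$. The map $(Z_j)\mapsto(Z_j)/\sqrt W$ is $\bar\epsilon^{-1/2}$-Lipschitz, and the linear functional $\sum_jA_jZ_j$ has norm at most $\theta^{-1/2}$. So $Y$, and with it $\phi$, is Lipschitz.

Fix $T\in\mathbb N$ and let $k>T$. The vector $y_k$ results from applying $Y$ componentwise to $(z_k,\dots,z_1,0,0,\dots)$. Define $\tilde y_k$ by using instead the input $q_{k-T}+P\xi_{k-j}$ at lags $j\le T$, and $q_{k-T}$ plus fresh independent copies of $P\xi$ at lags $j>T$. Then
$$
\mathbb E[\tilde y_k\mid\mathcal F_{k-T}]=\phi(q_{k-T}).
$$
Each step has length $O(\alpha)$ by (2.2). The two inputs therefore differ by $O(\alpha T)$ at lags $j\le T$ and by $O(j)$ at lags $j>T$. For $j\ge k$, the latter bound uses $\|q_{k-T}\|=O(k)$. Hence
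$$
\|y_k-\tilde y_k\|=O(\alpha T+\varepsilon_T),\qquad \varepsilon_T:=\Big(\sum_{j>T}B_jj^2\Big)^{1/2},
$$
with a constant independent of $T$.

Expand $V(x_{k+1})$ about $x_k$, and replace $\nabla V(x_k)$ and $y_k$ by $\nabla V(x_{k-T})$ and $\tilde y_k$. Take expectations, and then replace $x_{k-T}$ by $x_k$. This gives
$$
\mathbb E[V(x_{k+1})-V(x_k)]=-\alpha\,\mathbb E[\nabla V(x_k)^TP\phi(q_k)]+\alpha\,O(\alpha T+\varepsilon_T+\beta_2^k).
$$
Sum over $T<k\le K$, divide by $\alpha K$, and use the lower bound on $V$. The claim follows by letting $K\to\infty$, then $\alpha\to0$, and then $T\to\infty$. ∎

For convex objectives we use a function of the gradient as a Lyapunov function, an idea that also underlies dual-space preconditioning [12].

**Lemma 3.7.** *Suppose that Assumption 3.1 holds and that $f$ is convex with a bounded Lipschitz Hessian. Then*
$$
\big\langle(P\phi(q_k))^T\nabla^2f(x_k)\,P\phi(q_k)\big\rangle=0.
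$$

*Proof.* Let $V(x)=\sum_i\int_0^{(P\nabla f(x))^{(i)}}\phi_i(\mu)\,d\mu$. By Lemma 3.4(c), $\phi_i(\mu)$ has the sign of $\mu$ outside a bounded interval, so $V$ is bounded below. Its gradient $\nabla^2f(x)P\phi(P\nabla f(x))$ is bounded and Lipschitz. Lemma 3.6 gives one inequality, and convexity gives the other. ∎

### 3.3 A Matching Lower Bound

In the first example, many coordinates drift uphill. One further coordinate has a large partial derivative but cannot lower the objective fast enough to compensate.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For all $n\ge3$, $M,\kappa>0$, and $0\le\beta_1<\beta_2<1$, there is a problem with one linear constraint such that, for all sufficiently small $\epsilon$, Assumptions 2.1 and 3.1 hold and*
$$
\liminf_{\alpha\to0}\ \liminf_{K\to\infty}\ \frac1K\sum_{k=1}^K\mathbb E\|q_k\|^2\ge C^{-1}\min\{\kappa^2,R\Gamma\}.
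$$

*Proof.* Put $N=n-2$ and $p=10^{-4}\lambda$, and define
$$
S=\tfrac12\min\{R,M/\sqrt{Np}\},\qquad b=\tfrac12\min\{Sp,\kappa/N\},\qquad G=Nb/2.
$$
Then $G\le\kappa/4$, and $G$ is at least a positive absolute constant times $\min\{\kappa,\Gamma\}$.

Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,0]$, and $\chi'=1$ on $[1,\infty)$. Let $\psi$ be smooth, with a $1$-periodic derivative $\psi'\in(0,\kappa/2]$ specified below. Put $\psi_1=\int_0^1\psi'$ and $\psi_2=\int_0^1(\psi')^2$. The problem is
$$
f(x)=\chi\Big(\psi(x^{(1)})+b\sum_{i=2}^{n-1}x^{(i)}\Big),\qquad c(x)=x^{(n)}.
$$
For $2\le i\le n-1$, let $\xi^{(i)}=S(X_i-p)$, where the $X_i$ are independent Bernoulli variables with mean $p$. Let $\xi^{(n)}=0$. The first coordinate depends on the case.

* If $\kappa\le M$, let $\xi^{(1)}=\pm M/2$ with equal probabilities, and let $\psi'\equiv\min\{\kappa/4,\sqrt{GM/8}\}$.
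* If $\kappa>M$, let $\xi^{(1)}=0$. Let $\psi'$ equal $\kappa/2$ on an interval of length $G/(2\kappa)$ and be small enough elsewhere that $\psi_1\le G/2$. Then $\psi_2\ge\kappa G/8$.

In both cases, $\psi_2$ is at least a positive absolute constant times $\min\{\kappa^2,R\Gamma\}$.

The function $f$ is nonnegative and has a Lipschitz gradient with $\|\nabla f\|^2\le\kappa^2/4+Nb^2\le\kappa^2$. Also, $\mathbb E\|\xi\|^2\le M^2/4+NS^2p\le M^2$ and $\|g_k\|_\infty\le3R/4$. So Assumption 2.1 holds on $\{|x^{(n)}|<1\}$ for small $\epsilon$. We take $\epsilon$ so small that also $\sqrt{\bar\epsilon}\le\min\{Sp/20,\min\psi'\}$.

For $2\le i\le n-1$ we have $q_{k,i}\le b\le Sp/2$, so $\phi_i(q_{k,i})\le-\frac12$ by Lemma 3.5. Moreover, $\psi_1\phi_1(q_{k,1})\le G/2$. This follows from Lemma 3.4(d) in the first case and from $\phi_1\le1$ in the second. The linear function $l(x)=\psi_1x^{(1)}+b\sum_{i=2}^{n-1}x^{(i)}$ therefore satisfies
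$$
\nabla l^TP\phi(q_k)\le-G/2.
$$
Lemma 3.6 with $V=\log(1+\exp(-l))$ gives $\langle(1+\exp l(x_k))^{-1}\rangle=0$. The argument of $\chi$ differs from $l$ by a bounded amount, so the event that this argument is less than $1$ is negligible. Outside that event, $q_{k,1}=\psi'(x_{k,1})$. In the first case this gives $\|q_k\|^2\ge\psi_2$ and proves the theorem.

In the second case, $\phi_1(\mu)=\mu/\sqrt{\bar\epsilon+\mu^2}$. Outside the negligible event we have $\phi_1(q_{k,1})\in[\frac12,1]$, and hence
$$
\tfrac12\psi_2-\|q_k\|^2\le\big(\psi_2-\psi'(x_{k,1})^2\big)\phi_1(q_{k,1}).
$$
Both sides are always bounded. Lemma 3.6 with the bounded function $V(x)=\int_0^{x^{(1)}}(\psi_2-(\psi')^2)$ now gives $\langle\frac12\psi_2-\|q_k\|^2\rangle\le0$, as required. ∎

Theorems 3.1 and 3.2 prove (1.1). For example, let $M=\kappa=1$ and fix $\beta_1$. Up to constant factors, a floor of at most a small number $\tau$ is guaranteed for all admissible $\epsilon$ exactly when $1-\beta_2\lesssim(\tau/n)\log(n/\tau)$. The bound in [16] asks for $1-\beta_2\lesssim(\tau/n)^2$.

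### 3.4 Amplification by One Linear Constraint

The constraint plays no role in Theorem 3.2, which therefore applies to Adam as well. That example relies on an objective that is far from strongly convex. We now show that a constraint produces a dimension-dependent error on a perfectly conditioned objective.

**Theorem 3.3.** *Let $M>0$, $0\le\beta_1<\beta_2<1$, and $n\ge10^5/\lambda$, and put $\Delta:=10^{-3}M\sqrt{n\lambda}$. There are a nonzero $a\in\mathbb R^n$ and a mean-zero random vector $\xi$, with $\|\xi\|\le M$ and $a^T\xi=0$ always, such that the following holds. Apply Algorithm 1 under Assumption 3.1 to*
$$
\min_x\ \tfrac12\|x\|^2\quad\text{subject to}\quad a^Tx=0.
$$
*For all sufficiently small $\epsilon$ and every feasible $x_1$, the event $\|x_k\|\le\Delta$ is negligible. The same holds for every convex objective that has a bounded Lipschitz Hessian and equals $\frac12\|x\|^2$ for $\|x\|\le\Delta$.*

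*Proof.* Put $N=\lceil10^4/\lambda\rceil$, $p=1/N$, $Q=\lfloor n/N\rfloor\ge9$, and $S=M/\sqrt Q$.

Choose $N$ disjoint blocks of coordinates. The first consists of coordinate $1$, where $a$ equals $3$, and of $Q-9$ coordinates where $a$ equals $1$. Every other block consists of $Q$ coordinates where $a$ equals $1$. All remaining entries of $a$ are zero. The restriction $a_j$ of $a$ to block $j$ satisfies $\|a_j\|^2=Q$. For $\iota$ uniform on $\{1,\dots,N\}$, set
$$
\xi=S(a_\iota-pa).
$$
Then $\mathbb E[\xi]=0$, $a^T\xi=0$, and $\|\xi\|^2=S^2Q(1-p)\le M^2$. Suppose that $\sqrt{\bar\epsilon}\le Sp/20$.

Let $x$ be feasible with $\|x\|\le\Delta$, so that $P\nabla f(x)=x$ and $\nabla^2f(x)=I$. The $NQ-9$ components of $x$ at which $a$ equals $1$ sum to $-3x^{(1)}\le3\Delta$. Since $Q\ge0.9n/N$, we have $\sqrt Q\ge0.009\sqrt{n\lambda}$, and therefore
$$
3\Delta\le0.49M\sqrt Q\le(NQ-9)Sp/2.
$$
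One of these components, say $x^{(i)}$, is thus at most $Sp/2$. Lemma 3.5 gives $\phi_i(x^{(i)})\le-\frac12$.

The vector $e_1-3e_i$ is orthogonal to $a$, so Lemma 3.4(a) gives
$$
(e_1-3e_i)^TP\phi(x)=\phi_1(x^{(1)})-3\phi_i(x^{(i)})\ge-1+\tfrac32=\tfrac12.
$$
Hence $\|P\phi(x)\|^2\ge1/40$ at every feasible point of the ball. Lemma 3.7 completes the proof. ∎

Every gradient estimate in this example is within $M$ of the true gradient, and the method may be started at the solution. Its error nevertheless exceeds $M$ by a factor that tends to infinity with $n$.

The example also shows that (3.6) is tight. Take a smooth radial objective whose radial derivative is nondecreasing, equals $\|x\|$ for $\|x\|\le\Delta$, and is eventually constant. Assumption 2.1 then holds for large enough $\kappa$, and $\|q_k\|\ge\Delta$ whenever $\|x_k\|\ge\Delta$. So for fixed $\beta_1$, small $\epsilon$, and $n\lambda\ge10^5$, the order $M\sqrt{n\lambda}$ is attained. On the same instance, the projected heavy-ball method has floor zero by [16, Theorem 3.1].

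## 4 Informed Learning and Implementation Details

### 4.1 Estimating a Probability Vector

The motivating application in [16] is to impose correct prior knowledge as a hard constraint during training. The effect in Theorem 3.3 occurs in an elementary problem of this kind.

Categories $\iota_1,\iota_2,\dots$ are drawn independently from a distribution $\pi$ on $\{1,\dots,n\}$. One estimates $\pi$ by least squares, knowing that its entries sum to one:
$$
\min_x\ \mathbb E\big[\tfrac12\|x-e_\iota\|^2\big]\quad\text{subject to}\quad\mathbf 1^Tx=1,\qquad\text{with } g_k=x_k-e_{\iota_k}.\tag{4.1}
$$
The solution is $\pi$, with or without the constraint. The noise $\pi-e_\iota$ is additive and has variance at most one.

**Theorem 4.1.** *Fix $0\le\beta_1<\beta_2<1$ and $\eta\in(0,1)$. Let $\pi^{(1)}=\eta$ and $\pi^{(i)}=(1-\eta)/(n-1)$ for $i\ge2$. Suppose that*
$$
n-1\ge\frac{400}{\eta^2}\Big\lceil\frac2\theta\log\frac{20n}{\eta^2}\Big\rceil\qquad\text{and}\qquad\sqrt{\theta\epsilon}\le\frac{\eta^2}{20n}.
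$$
*For Algorithm 1 applied to (4.1) with $h_k=1$ and feasible $x_1$, the event $x_{k,1}\le1-\eta$ is negligible.*

*Proof.* At a feasible point $x$, we have $P(x-e_\iota)=x-e_\iota$. Component $i$ of $\phi(P\nabla f(x))$ is therefore $\Phi(x^{(i)}-X_i)$, where $X_i$ is a Bernoulli variable with mean $\pi^{(i)}$.

Suppose that $x^{(1)}\le1-\eta$. Then $x^{(1)}-X_1$ is negative with probability at least $\eta$. By Lemma 3.4(a), the first component is at most $\sqrt{1-\eta}\le1-\eta/2$.

By feasibility, some $i\ge2$ has $x^{(i)}\ge\eta/n$. Apply Lemma 3.4(b) with
$$
t=x^{(i)},\qquad S=1,\qquad p=\frac1{n-1},\qquad\tau=\frac\eta{20},\qquad T=\Big\lceil\frac2\theta\log\frac{20n}{\eta^2}\Big\rceil.
$$
It shows that component $i$ is at least $1-\eta/4$.

Since $e_i-e_1$ is orthogonal to $\mathbf 1$, we obtain $\|P\phi(P\nabla f(x))\|^2\ge\eta^2/32$. Lemma 3.7 completes the proof. ∎

The first condition holds for all large $n$. Thus, for any fixed $\beta_2$, enough categories and a small $\epsilon$ lead the method to give weight at least $1-\eta$ to a category of probability $\eta$.

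### 4.2 Soft Constraints and a Feedback Correction

We now show that two alternatives avoid this amplification. The first applies Adam to the penalized objective $f_\varpi:=f+\frac\varpi2\|c\|^2$, where $\varpi\ge0$, with gradient estimates $\nabla f_\varpi(x_k)+\xi_k$.

The second keeps the hard constraint. It stores the part of each step that the projection discards and feeds it back into the moments, in the spirit of error feedback [7]. Under Assumption 3.1, set $o_1=0$ and modify Algorithm 1 as follows:
$$
u_k=-(Pg_k+o_k),\qquad x_{k+1}=x_k+\alpha Pt_k,\qquad o_{k+1}=o_k+\alpha(I-P)t_k.\tag{4.2}
$$
This requires one more vector and no further linear solve.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, $f$ is a strongly convex quadratic, and $\mathbb E\|\xi\|^2\le M^2$. Let $0\le\beta_1<\beta_2<1$, $\epsilon>0$, and $\tau>0$, and put $\gamma=(\beta_2^{-1/2}-1)^{1/2}$.*

(a) *For Adam applied to $f_\varpi$ with any $\varpi\ge0$, the event $\|\nabla f_\varpi(x_k)\|\ge\gamma M+\tau$ is negligible.*

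(b) *For the method (4.2), all iterates are feasible and the event $\|q_k\|\ge\gamma M+\tau$ is negligible.*

*Proof.* (a) We use §3.2 with no constraints and with the objective $f_\varpi$. Let $\sigma_i^2$ be the variance of $\xi^{(i)}$. If $\|q\|\ge\gamma M+\tau$, then by the triangle inequality some $i$ satisfies $|q^{(i)}|\ge\gamma\sigma_i+\tau/\sqrt n$. By Lemma 3.4(c), $\|\phi(q)\|$ is bounded away from zero on the set of all such $q$. The Hessian of $f_\varpi$ is constant and positive definite, so Lemma 3.7 proves the claim.

(b) Feasibility is immediate from (4.2). The sequence $\tilde x_k=x_k+o_k$ is exactly Adam, with noise $P\xi_k$, applied to the strongly convex quadratic
$$
\tilde f(\tilde x)=f\big(x_1+P(\tilde x-x_1)\big)+\tfrac12\|(I-P)(\tilde x-x_1)\|^2.
$$
Indeed, $\nabla\tilde f(\tilde x_k)=q_k+o_k$. The two terms are orthogonal, so $\|q_k\|\le\|\nabla\tilde f(\tilde x_k)\|$. Now apply (a) to $\tilde f$ with $\varpi=0$. ∎

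In the quadratic problems of Theorems 3.3 and 4.1, the quantities bounded in Theorem 4.2 dominate the distance to the solution. For $\beta_2\ge\frac12$ one has $\gamma\le\sqrt\theta$. In Theorem 3.3, the limiting error of Algorithm 1 therefore exceeds that of either alternative by a factor of at least
$$
10^{-3}\sqrt{\frac{n}{1+\log(1/\theta)}}.
$$
In Theorem 4.1 with $\beta_2=0.999$ and $\eta=0.01$, both alternatives settle within Euclidean distance $0.023$ of $\pi$. Algorithm 1 stays at distance at least $0.98$.

## 5 Conclusion

For fixed $\beta_1$, unit scaling, and $1-\beta_2\le(1-\beta_1)/10$, we determined the worst-case error floor of projected stochastic Adam SQP up to constant factors in $n\ge3$, $\beta_2$, $M$, and $\kappa$. We also showed that, in high dimension and for small $\epsilon$, one correct linear constraint can make the error on a perfectly conditioned quadratic grow like $\sqrt n$. Penalized Adam and a feedback variant have dimension-free error on the same problem.

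The numerical constants are not optimized, and we make no claim about the size of the effect in the experiments of [16]. Three questions remain open: the sharp dependence on $\beta_1$, the floor for a prescribed $\epsilon$, and whether the correction (4.2) extends to nonlinear constraints.
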